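\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Min}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Limit sets of penalised geodesics for analytic data:\\ convergence in step two, universal examples in step three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sub-Riemannian geodesic problem can be approximated by Riemannian problems in which forbidden velocities are penalised. As the penalty grows, the penalised minimisers converge along subsequences. We ask whether subsequences are needed when the data are real-analytic. For a complete analytic metric and an analytic constraint bundle of step two, we show that the sets of penalised minimisers converge at a power rate. In step three, convergence can fail even for polynomial data. For each $m$ we construct one polynomial sub-Riemannian manifold of step three on which, by the choice of target point alone, $m$ linear coordinates of the midpoint of every penalised minimiser can be made to follow any continuous path in $[0,1]^m$, asymptotically and up to reparametrisation. Every nonempty compact connected subset of the cube thus occurs as a limit set. The path is the same for every smooth complete Riemannian metric extending the sub-Riemannian one, so changing the metric that defines the penalty does not restore convergence.
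\end{abstract}

\section{Introduction}

To minimise a function $f$ over the zero set of a function $\psi\ge0$, one may minimise $f+q\psi$ and let $q$ grow. Under mild assumptions, accumulation points of the penalised minimisers solve the constrained problem. When that problem has several solutions, this does not tell us whether the method ever settles on one of them. In finite dimensions the answer depends on regularity. For analytic functions on a compact analytic manifold, the sets of minimisers form a subanalytic family and therefore converge. For smooth functions they may oscillate.

In this paper we study the same question for curves. Let $(M,g)$ be a complete Riemannian manifold with a bracket-generating subbundle $D\subset TM$, and let $P$ and $P^\perp$ be the orthogonal projections onto $D$ and $D^\perp$. The \emph{hard-constrained} problem is to minimise energy among curves from $x$ to $y$ tangent to $D$. The \emph{soft-constrained} problem is to minimise, among all curves from $x$ to $y$, the energy of the metric
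\begin{equation}\label{eq:gq}
g_q(Y,Y)=g(PY,PY)+q\,g(P^\perp Y,P^\perp Y).
\end{equation}
Lawrence, Wodecki, Aspman and Mare\v{c}ek \cite{LWAM} prove that soft-constrained minimisers subconverge in $H^1$ to hard-constrained ones, and that they converge if the latter problem has a unique solution. They point out that otherwise there may be several accumulation points.

One can produce several accumulation points simply by alternating between tied minimisers, so we ask about the best possible choice. \emph{If the data are analytic, can the penalised minimisers be chosen so that they converge?} The hard-constrained problem only sees $g|_D$, which suggests a second question. \emph{If they cannot, can convergence be restored by extending $g|_D$ differently?}

We show that the first answer is yes when $D$ has step two (Theorem~\ref{thm:conv}), and that both answers can be no when $D$ has step three. In fact, a polynomial sub-Riemannian structure of step three can force its penalised geodesics to follow an orbit of a prescribed, suitably rescaled, quadratic vector field, with $\frac1{100}\log q$ as time (Theorem~\ref{thm:flow}). This leads to a single structure that imitates all continuous paths in a cube (Theorem~\ref{thm:universal}). In these examples the hard-constrained minimisers form a sphere of explicit analytic curves, so the oscillation cannot be seen by inspecting them.

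\section{Technical overview}

\subsection{Setup}

Manifolds are connected. A sub-Riemannian manifold $(M,D,g_D)$ consists of a bracket-generating subbundle $D$ and a metric $g_D$ on it. Its \emph{step} is the least $r$ such that brackets of at most $r$ sections of $D$ span every tangent space. An \emph{extension} of $g_D$ is a smooth complete Riemannian metric $g$ with $g|_D=g_D$.

Given an extension and a real number $q\ge1$, put $E_q(\gamma)=\frac12\int_0^1g_q(\dot\gamma,\dot\gamma)\,dt$ for $H^1$ curves $\gamma:[0,1]\to M$. Put $E_\infty=E_1$ on horizontal curves (those tangent to $D$ almost everywhere) and $E_\infty=\infty$ on all others. For $1\le q\le\infty$, let $\Min_q$ be the set of minimisers of $E_q$ among curves from $x$ to $y$. These sets are nonempty, and
\begin{equation}\label{eq:basic}
2\min E_q\le 2\min E_\infty=d_\infty(x,y)^2,
\end{equation}
where $d_\infty$ is the Carnot--Carath\'eodory distance. In particular, all minimisers lie in the compact $g$-ball of radius $d_\infty(x,y)$ about $x$.

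For $\lambda\in T^*M$, with $g$-dual vector $\lambda^\sharp$, set
\[
H_\nu(\lambda)=\tfrac12|P\lambda^\sharp|^2+\tfrac\nu2|P^\perp\lambda^\sharp|^2 .
\]
Geodesics of $g_q$ are the projections of trajectories of $H_{1/q}$. Along them $\lambda^\sharp=P\dot\gamma+qP^\perp\dot\gamma$ and $E_q(\gamma)=H_{1/q}(\lambda)$. Projections of trajectories of $H_0$ are called \emph{normal geodesics}. We write $\norm{\cdot}$ for the norm of $L^2(0,1)$.

\subsection{Summary of results}

\begin{itemize}
\item For complete analytic data of step at most two, $\Min_q$ converges at a power rate to a compact subset of $\Min_\infty$. Each element of that subset is the limit of an analytic branch of penalised minimisers. The same holds in any step if $d_\infty(x,\cdot)^2$ is Lipschitz in a chart about $y$ (Theorem~\ref{thm:conv}).
\item Analyticity cannot be replaced by smoothness, even for a contact structure on $\R^3$ (Proposition~\ref{prop:smooth}).
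\item There is a polynomial structure of step three and dimension $20$, with two points $x,y$, for which no choice of $\gamma_q\in\Min_q$ converges, whatever the extension (Theorem~\ref{thm:flow} and Example~\ref{ex:circle}).
\item For each $m$, one polynomial structure of step three realises every nonempty compact connected subset of $[0,1]^m$ as the limit set of a fixed linear image of $\gamma_q(1/2)$. Only $y$ varies, and the limit set does not depend on the extension or on the choice of minimisers (Theorem~\ref{thm:universal} and Corollary~\ref{cor:continua}).
\end{itemize}

\subsection{Tools from the literature}

We use the following results.

\begin{enumerate}
\item[(A)] For any extension, $\sup_{\gamma\in\Min_q}\operatorname{dist}(\gamma,\Min_\infty)\to0$ in $H^1$, and hence in the uniform metric \cite[Section 3.5]{LWAM}. This is needed only for Proposition~\ref{prop:smooth}.
\item[(B)] On a complete sub-Riemannian manifold of step at most two, $d_\infty(x,\cdot)^2$ is locally Lipschitz in charts on $M\setminus\{x\}$ \cite[Sections 5--6]{AL}; see also \cite[Chapter 12]{ABB}.
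\item[(C)] The globally subanalytic sets, which we call \emph{definable}, include the semialgebraic sets and the compact semianalytic sets. They are closed under first-order definitions and admit definable choice. A bounded definable function of $\nu>0$ is given near $0$ by a convergent power series in $\nu^{1/j}$, for some integer $j\ge1$ \cite{vdD,vdDM}.
\item[(D)] There is a polynomial vector field $Q$ on some Euclidean space such that, for all continuous $F:\R\to\R$ and $\eta:\R\to(0,\infty)$, some solution of $Y'=Q(Y)$ is defined on $\R$ and satisfies $|Y_1-F|\le\eta$ everywhere \cite[Theorem 1.3]{BP}. This theorem of Bournez and Pouly is needed only in Subsection~\ref{sec:universal}.
\end{enumerate}

\subsection{Related work}

The closest work is \cite{LWAM}, whose results for the full sequence concern the distance to $\Min_\infty$ and do not decide whether a limit is selected.

Theorem~\ref{thm:conv} combines two existing ideas. Real algebraic geometry was used by Halick\'a, de Klerk and Roos \cite{HKR} to prove convergence of central paths in optimisation. Reduction to a compact set of covectors underlies the subanalyticity theorems for sub-Riemannian distances; see Agrachev and Gauthier \cite{AG}. Subanalyticity is known to fail in step three, already for the Martinet sphere \cite{ABCK}. That failure does not by itself imply oscillation, since bounded definable families converge in every o-minimal structure on the real field. In Example~\ref{ex:circle}, the family of midpoints of penalised minimisers is definable in no such structure.

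Non-convergence is known for central paths with smooth convex data \cite{GGK}, for Gibbs states at zero temperature \cite{CH}, and for entropic optimal transport with a Lipschitz cost \cite{Gw}. We know of no earlier example for penalised geodesics with analytic data.

Our construction uses a one-form $dz-|f|^2ds$ to hold a curve near $\{f=0\}$. This device comes from the abnormal minimisers of Montgomery \cite{Mo} and of Liu and Sussmann \cite{LS}; it is used with a singular algebraic zero set in \cite{CJM}. Here it encodes a differential equation that is invisible on the hard-constrained minimisers, and that a curve must approximately solve in order to profit from the softening of the constraint.

\section{Convergence results}

\subsection{Convergence for analytic data}

Distances between curves in $C^r$ are measured through a fixed smooth embedding of $M$ in a Euclidean space.

\begin{theorem}[Convergence without subsequences]\label{thm:conv}
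Let $M$, $g$ and $D$ be real-analytic, with $g$ complete and $D$ bracket-generating, and let $x\ne y$. Suppose that $D$ has step at most two or, more generally, that $d_\infty(x,\cdot)^2$ is Lipschitz in a chart about $y$. Then there are $\alpha>0$ and a nonempty compact set $\mathcal L\subset\Min_\infty$ of normal geodesics such that:
\begin{enumerate}
\item[(i)] for every $r$, the Hausdorff distance in $C^r$ between $\Min_q$ and $\mathcal L$ is $O(q^{-\alpha})$;
\item[(ii)] every $\gamma\in\mathcal L$ is the $C^\infty$ limit of minimisers $\gamma_q\in\Min_q$ whose initial covectors are given, for large $q$, by a convergent power series in $q^{-1/j}$ for some integer $j\ge1$.
\end{enumerate}
\end{theorem}

By (B), the first hypothesis implies the second. We begin by bounding the covectors, adapting the usual argument that a Lipschitz value function bounds the multipliers of a penalty method.

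\begin{proposition}\label{prop:cov}
Under these hypotheses, the covectors $\lambda(t)$ of the curves in $\Min_q$ are bounded uniformly in $t\in[0,1]$ and in all large $q$.
\end{proposition}

\begin{proof}
Fix a compact neighbourhood of the ball containing all minimisers. On it, choose smooth sections $Y_1,\dots,Y_l$ of $D$ with $\sum_i g(U,Y_i)^2=|U|^2$ for all $U\in D$. They are obtained by multiplying local orthonormal frames by functions whose squares sum to one.

Let $\gamma\in\Min_q$, and put $u_i=g(\dot\gamma,Y_i)$ and $\eta=\norm{P^\perp\dot\gamma}$. Then $P\dot\gamma=\sum u_iY_i$ and $|u|=|P\dot\gamma|$, and $\eta=O(q^{-1/2})$ by \eqref{eq:basic}. For large $q$, Gr\"onwall's inequality shows that the solution of $\dot\sigma=\sum u_iY_i(\sigma)$, $\sigma(0)=x$, stays in the chosen neighbourhood and ends within $g$-distance $C\eta$ of $y$. It is horizontal and $|\dot\sigma|\le|u|$. The Lipschitz hypothesis gives
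\[
d_\infty(x,y)^2-C\eta\le d_\infty(x,\sigma(1))^2\le\norm{u}^2=2E_q(\gamma)-q\eta^2\le d_\infty(x,y)^2-q\eta^2 .
\]
Thus $q\eta\le C$, and so $\norm{\lambda}\le C$.

The Poisson bracket of $H_\nu$ with $|\lambda|^2$ is a homogeneous cubic on each fibre, with coefficients locally bounded uniformly in $\nu\in[0,1]$. Hence $\bigl|\frac{d}{dt}\log|\lambda|\bigr|\le C|\lambda|$. The right side has bounded integral, and $|\lambda|\le C$ at some time, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $Z_\nu\subset T_x^*M$ be the compact set of initial covectors of curves in $\Min_{1/\nu}$, and let $Z=\{(\nu,\lambda):0<\nu\le\nu_0,\ \lambda\in Z_\nu\}$ with $\nu_0$ small. Let $O\subset\R\times T_x^*M$ be the open set on which the trajectory of $H_\nu$ from $\lambda$ exists on $[0,1]$. Its projection $\Gamma(\nu,\lambda)$ depends analytically on $(\nu,\lambda)\in O$.

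By Proposition~\ref{prop:cov}, the trajectories issuing from $Z$ stay in a compact subset of $T^*M$. Therefore $\overline Z$ is a compact subset of $O$. Choose a finite union $A$ of closed balls with $\overline Z\subset A\subset O$. The set
\[
G=\{(\nu,\lambda)\in A:\Gamma(\nu,\lambda)(1)=y\}
\]
is compact and semianalytic. For $0<\nu\le\nu_0$, the set $Z_\nu$ consists of the minimisers of the polynomial $H_\nu|_{T_x^*M}$ on the fibre of $G$ over $\nu$. Hence $Z$ is definable, and so is the fibre $Z_0$ of $\overline Z$ over $0$.

For $\lambda\in Z_0$, the bounded definable function $\operatorname{dist}(\lambda,Z_\nu)$ has lower limit zero as $\nu\to0$, so by (C) it tends to zero. It is $1$-Lipschitz in $\lambda$, so the convergence is uniform on $Z_0$. Conversely, $\sup_{\lambda\in Z_\nu}\operatorname{dist}(\lambda,Z_0)\to0$ by compactness. The Hausdorff distance between $Z_\nu$ and $Z_0$ thus tends to zero. Being definable, it is $O(\nu^\alpha)$ for some $\alpha\in(0,1]$.

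Set $\mathcal L=\Gamma(\{0\}\times Z_0)$. Its elements are normal geodesics from $x$ to $y$. Their energies are limits of values $\min E_q$, so they are minimisers by \eqref{eq:basic}. Since $\Gamma:A\to C^r$ is Lipschitz, (i) follows. For (ii), choose definably a point of $Z_\nu$ nearest to the given $\lambda\in Z_0$, and apply (C) to its coordinates.
\end{proof}

\subsection{An example from quantum optimal control}

Give $SU(8)$ a bi-invariant metric, and let $D$ be the right-invariant bundle spanned by $i$ times the Pauli strings acting on one or two of the three qubits. Then the $g_q$ are the penalty metrics of \cite{DN}. A string acting on all three qubits is a multiple of the commutator of two two-qubit strings that overlap in one qubit. Thus $D$ has step two, and Theorem~\ref{thm:conv} applies to every target gate other than the starting point. For large $q$ there is an analytic branch of globally optimal penalised controls, and it converges in $C^\infty$ to an optimal two-local control. The interaction picture of \cite[Section 4]{LWAM} gives the same conclusion with a constant one-local drift.

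\subsection{The role of analyticity}

\begin{proposition}\label{prop:smooth}
For the standard contact bundle on $\R^3$, there are a smooth complete metric and points $x,y$ such that no choice of $\gamma_q\in\Min_q$ converges uniformly as $q\to\infty$.
\end{proposition}

\begin{proof}
Start with $\theta=dz-\frac12(u_1du_2-u_2du_1)$, $D=\ker\theta$ and $g=|du|^2+\theta^2$, and take $x=0$, $y=(0,0,1)$. If the $u$-projection of a curve encloses signed area $A$, the isoperimetric inequality gives $E_q\ge2\pi|A|+\frac q2(1-A)^2$. For $2\pi<q\le\infty$, the minimisers therefore project to circles through $0$ of radius $r_q$, where $\pi r_q^2=1-2\pi/q$. Their midpoints fill the circle $\{|u|=2r_q,\ z=1/2\}$. Each hard-constrained minimiser meets the plane $z=1/2$ exactly once. So for finite $q$ these midpoints lie outside the compact union $\Sigma$ of the hard-constrained minimisers.

We construct $g^{j}=(1-\sum_{i\le j}c_i\chi_i)g$, with $c_i>0$ and smooth $\chi_i\ge0$ compactly supported off $\Sigma$, such that $g^j$ has the same set $\Min_\infty$ as $g^0=g$. Suppose $g^{j-1}$ is given. By (A), its penalised minimisers avoid the earlier supports for some integer $q_j>\max(j,2\pi)$. Since $g^{j-1}\le g$, the two metrics then have the same value of $\min E_{q_j}$. Choose $\chi_j$ positive at $m_j=((-1)^j2r_{q_j},0,1/2)$ and supported off $\Sigma$, within distance $1/j$ of $m_j$. For small $c_j>0$, the metric $g^j$ has two strict gaps:
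\begin{enumerate}
\item[(a)] the infimum of $E_{q_j}$ over curves missing $\operatorname{supp}\chi_j$ exceeds $\min E_{q_j}$;
\item[(b)] the infimum of $E_\infty$ over curves meeting $\operatorname{supp}\chi_j$ exceeds $\min E_\infty$.
\end{enumerate}
Indeed, (a) holds because the energy of a minimiser through $m_j$ has dropped. Gap (b) holds for $g^{j-1}$ by compactness and lower semicontinuity, and persists for small $c_j$. It implies that $\Min_\infty$ is unchanged.

Let the $c_j$ decrease so fast that $g^j$ converges smoothly to a metric at least $g/2$, and that every gap survives in the limit. For the limit metric, $\Min_\infty$ is unchanged and every curve in $\Min_{q_j}$ meets $\operatorname{supp}\chi_j$. By (A), a uniform limit of the full family would be a curve in $\Min_\infty$ through both points $(\pm2r_\infty,0,1/2)$. There is no such curve.
\end{proof}

\section{Non-convergence in step three}

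\subsection{The construction}

Let $V:\R^n\to\R^n$ be a polynomial map of degree at most two with
\begin{equation}\label{eq:V}
|V|\le\tfrac18,\qquad |dV|_{\mathrm{op}}\le\tfrac18\qquad\text{on the closed unit ball.}
\end{equation}
Call $k_0\in\R^n$ \emph{trapped} if the solution of $X'=V(X)$, $X(0)=k_0$, satisfies $|X(\tau)|\le1/2$ for all $\tau\ge0$. It then extends to $[-1,\infty)$ with $|X|\le5/8$. Any bounded forward orbit of a quadratic vector field can be put in this form by rescaling space and time. Write $\widehat V(a,W)=a^2V(W/a)$, which is a homogeneous quadratic polynomial.

Let $M=S^{n+2}\times\R^{4n+3}$, with coordinates
\[
\xi=(\xi_0,\xi_1,e,\kappa)\in S^{n+2}\subset\R^3\times\R^n,\qquad s,z\in\R,\qquad p,w,v\in\R^n,\qquad b=(b_0,\dots,b_n).
\]
Define polynomial maps
\[
a=e^{23},\qquad \rho=e^2+s^2,\qquad W=a\bigl((1-s)p+s\kappa\bigr)+s(1-s)w,\qquad f=(e^{60},v,b),
\]
and one-forms
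\begin{gather*}
\omega=\rho\,(a\,dW-W\,da)-\widehat V(a,W)\,d\rho,\\
\theta_0=dz-|f|^2ds,\qquad \theta_i=dv_i-\omega_i-b_i^2\,ds\quad(1\le i\le n).
\end{gather*}
Let $D$ be the kernel of $\theta=(\theta_0,\dots,\theta_n)$, and let $g_D$ be the restriction to $D$ of
\[
h=|d\xi|^2+(1-\mu e^{40})\,ds^2+|dp|^2+|dw|^2+|db|^2 .
\]
The constant $\mu\in(0,1/3600]$ will be fixed in Proposition~\ref{prop:apriori}, in terms of $V$ alone. Our reference metric is $g^0=h+|\theta|^2$. Its penalisation is $g_q^0=h+q|\theta|^2$, with energy $E_q^0$.

\begin{lemma}\label{lem:step}
The bundle $D$ has step three, and $g^0$ is an extension of $g_D$.
\end{lemma}

\begin{proof}
The map forgetting $(v,z)$ identifies each fibre of $D$ with a tangent space of the base $S^{n+2}\times\R^{3n+2}$. The fields $\partial_{b_i}$ are horizontal. If $S$ is the horizontal lift of $\partial_s$, then
\[
[\partial_{b_0},[\partial_{b_0},S]]=2\partial_z,\qquad [\partial_{b_i},[\partial_{b_i},S]]=2\partial_{v_i}+2\partial_z\quad(1\le i\le n).
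\]
So the step is at most three. It is at least three because $d\theta_0=0$ wherever $f=0$.

Along curves of bounded $g^0$-length from a fixed point, the projections to the base have bounded length. Integrating $\theta_1,\dots,\theta_n$ bounds $v$, and then integrating $\theta_0$ bounds $z$. Thus closed balls are compact.
\end{proof}

Let $\nn=(1,0,0,0)\in S^{n+2}$. For a trapped point $k_0$, take the endpoints
\[
x:\ \xi=-\nn,\ s=-1;\qquad\qquad y:\ \xi=\nn,\ s=3,\ p=4k_0,
\]
with all other coordinates zero. Each unit vector $u\in\R^{n+3}$ with vanishing $\xi_0$- and $e$-components defines a curve $\gamma^u$ from $x$ to $y$ by
\begin{equation}\label{eq:meridian}
\xi=-\cos(\pi t)\,\nn+\sin(\pi t)\,u,\qquad s=4t-1,\qquad p=4tk_0,
\end{equation}
and $w=b=v=z=0$. Along it $a$, $W$ and $f$ vanish, so it is horizontal. It lifts a geodesic of $h$, so it is a normal geodesic. Its energy is
\[
E_*=\tfrac12\bigl(\pi^2+16+16|k_0|^2\bigr).
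\]

The idea of the construction is as follows. Tilting $u$ by $\eps$ in the $e$-direction saves energy of order $\eps^{40}$, and incurs through $\theta_0$ a penalty of order $q\eps^{240}$. The best tilt is therefore of order $q^{-1/200}$. The form $\theta_0$ also keeps $v$ and $b$ small, and with them the primitive of $\omega$. Where $e\neq0$ we have
\begin{equation}\label{eq:omega}
\omega=a^2\rho\,\bigl(dk-V(k)\,d\log\rho\bigr),\qquad k=W/a.
\end{equation}
So $k$ must follow $V$, with $\log\rho$ as its clock. By the definition of $W$, it travels from $p$ at $s=0$ to $\kappa$ at $s=1$. Meanwhile the clock advances by about $2\log(1/\eps)$.

\subsection{Penalised geodesics follow the flow}

\begin{theorem}[Shadowing]\label{thm:flow}
Let $V$ be a polynomial vector field of degree at most two satisfying \eqref{eq:V}, and let $\mu>0$ be sufficiently small. For every trapped point $k_0$, with orbit $X$ and endpoints $x,y$ as above:
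\begin{enumerate}
\item[(i)] $\Min_\infty$ is the $n$-sphere of curves $\gamma^u$;
\item[(ii)] for every extension $g$ of $g_D$ there is a constant $C$ such that, for all large $q$ and every $\gamma\in\Min_q$,
\[
\bigl|\kappa(\gamma(\tfrac12))-X(\tau)\bigr|\le Cq^{-1/200}\quad\text{for some $\tau$ with}\quad\bigl|\tau-\tfrac1{100}\log q\bigr|\le C .
\]
\end{enumerate}
If moreover $X'(\tau)\to0$ as $\tau\to\infty$, then $\kappa(\gamma(\frac12))-X(\frac1{100}\log q)\to0$ uniformly over $\gamma\in\Min_q$.
\end{theorem}

The proof rests on three propositions about the reference metric. The first describes the curves of energy at most $E_*$. The second shows that one can save energy of order $q^{-1/5}$. The third shows that every curve saving this much follows $X$. We regard coordinates along a curve as functions of $t$, and write $J=[\frac14,\frac12]$. We shall use the inequality
\begin{equation}\label{eq:interp}
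\norm{\phi}_\infty^2\le\norm{\phi}\,\norm{\dot\phi}\qquad\text{if }\phi(0)=\phi(1)=0,
\end{equation}
which follows by integrating the derivative of $|\phi|^2$ from both ends.

\begin{proposition}[A priori bounds]\label{prop:apriori}
For $\mu$ sufficiently small, the following holds. Let $1\le q<\infty$, and let $\gamma$ join $x$ to $y$ with $E_q^0(\gamma)\le E_*$. Put $\eps=\norm{e}_\infty$ and $\delta=6\sqrt\mu\,\eps^{20}$. Then $E_*-E_q^0(\gamma)\le8\mu\eps^{40}$, and one can write $\xi=-\cos(\pi t)\nn+\sin(\pi t)u+\zeta$ with $u\in\R^{n+3}$ and $\zeta(0)=\zeta(1)=0$, so that
\begin{gather}
\norm{\dot\zeta},\ \norm{\dot s-4},\ \norm{\dot p-4k_0},\ \norm{\dot w},\ \norm{\dot b},\ \sqrt q\,\norm{\theta(\dot\gamma)}\ \le\ \delta,\label{eq:small}\\
\bigl||e(t)|-\eps\sin\pi t\bigr|\le2\delta,\qquad |e|\ge\eps/2\ \text{on }J,\qquad \norm{\dot e}\le C\eps,\label{eq:e}\\
\norm{\dot v}\le C\eps^{40}+\delta q^{-1/2},\label{eq:v}\\
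2^{-122}\eps^{120}\le\norm f^2\le\delta q^{-1/2},\qquad \int_0^1|f|^2|\dot s|\,dt\le6\norm f^2.\label{eq:f}
\end{gather}
In particular $\eps\le Cq^{-1/200}$. Here $C$ depends only on $V$.
\end{proposition}

\begin{proof}
Constants in this proof are independent of $\mu$. Note that $\eps\le1$ and $\delta\le\eps^{20}/10$. Since $\int\dot s=4$,
\[
\int_0^1(1-\mu e^{40})\dot s^2\,dt\ge16-16\mu\eps^{40}+\tfrac12\norm{\dot s-4}^2 .
\]
Expanding the energy, we obtain
\begin{multline}\label{eq:budget}
\bigl(\norm{\dot\xi}^2-\pi^2\bigr)+\tfrac12\norm{\dot s-4}^2+\norm{\dot p-4k_0}^2+\norm{\dot w}^2+\norm{\dot b}^2\\
+q\norm{\theta(\dot\gamma)}^2+2\bigl(E_*-E_q^0(\gamma)\bigr)\le16\mu\eps^{40}\le\tfrac12\delta^2 .
\end{multline}
The function $\xi+\cos(\pi t)\nn$ vanishes at both ends. Let $\sin(\pi t)u$ be the first term of its sine series, and $\zeta$ the remainder. Consider the quadratic form $B(\phi)=\norm{\dot\phi}^2-\pi^2\norm\phi^2$. Integration by parts shows that $B(\xi-\zeta)=0$ and that $\xi-\zeta$ is $B$-orthogonal to $\zeta$. Since $|\xi|=1$,
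\[
\norm{\dot\xi}^2-\pi^2=B(\xi)=B(\zeta)\ge\tfrac34\norm{\dot\zeta}^2 .
\]
All terms on the left of \eqref{eq:budget} are thus nonnegative. This proves \eqref{eq:small} and the bound on $E_*-E_q^0(\gamma)$. By integration,
\begin{equation}\label{eq:sup}
|\zeta|,\ |s-(4t-1)|,\ |p-4tk_0|,\ |w|,\ |b|\ \le\ \delta\qquad\text{on }[0,1].
\end{equation}
The $e$-component of $u$ consequently has modulus within $\delta$ of $\eps$, which gives \eqref{eq:e}.

The functions $\xi,s,p,\rho$ are bounded in $H^1(0,1)$, which is an algebra. Hence $\norm a_{H^1}\le C\eps^{23}$ and $\norm W_{H^1}\le C\eps^{20}$. As $\omega$ is quadratic in $(a,W)$, we get $\norm{\omega(\dot\gamma)}\le C\eps^{40}$. The same bound holds for $\norm{b_i^2\dot s}$, and \eqref{eq:v} follows from the definition of $\theta_i$. In particular $\norm{\dot f}\le C\eps^{20}$.

The lower bound in \eqref{eq:f} follows from $|e|\ge\eps/2$ on $J$. Since $f$ vanishes at both ends, \eqref{eq:interp} and Young's inequality give
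\[
\int_0^1|f|^2|\dot s-4|\,dt\le\delta\norm{\dot f}^{1/2}\norm f^{3/2}\le\norm f^2+\delta^4\norm{\dot f}^2\le\norm f^2+C_1\mu^2\eps^{120}.
\]
We now fix $\mu$ so that $C_1\mu^2\le2^{-122}$. The right side is then at most $2\norm f^2$, which gives the last inequality of \eqref{eq:f}. Finally, $z(0)=z(1)$ implies
\[
2\norm f^2\le\int_0^1|f|^2\dot s\,dt=-\int_0^1\theta_0(\dot\gamma)\,dt\le\delta q^{-1/2}.
\]
This completes \eqref{eq:f}, and shows that $\eps^{100}\le Cq^{-1/2}$.
\end{proof}

From now on, constants may depend on $\mu$.

\begin{proposition}[A competitor]\label{prop:comp}
There is $c>0$ such that $\min E_q^0\le E_*-cq^{-1/5}$ for all large $q$.
\end{proposition}

\begin{proof}
For small $\eps>0$, set $s=4t-1$, $p=4tk_0$ and $e=\eps\sin\pi t$. Then $\rho(\frac14)=\eps^2/2$. Considering $|s|\ge\eps$ and $|s|\le\eps$ separately, we see that $\rho\ge\eps^2/4$ on $[0,1]$. Therefore $\ell=\log(\rho/\rho(\frac14))\ge-1$, and we may define $k=X\circ\ell$. Since $|\dot\rho|\le C\sqrt\rho$ and $|\ddot\rho|\le C$, we have $\norm k_{C^2}\le C\eps^{-2}$.

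Put $k_1=k(\frac12)$, and define $\xi$ as in \eqref{eq:meridian} with the tilted vector
\[
u=\bigl(0,\sqrt{1-\eps^2-|k_1|^2},\ \eps,\ k_1\bigr).
\]
The function $N=k-(1-s)p-s\kappa$ vanishes at $t=\frac14$ and $t=\frac12$, that is, at $s=0$ and $s=1$. Hence $N/s$ and $N/(1-s)$ have $C^1$ norm at most $C\norm N_{C^2}\le C\eps^{-2}$. Set
\[
w=\frac{aN}{s(1-s)}=a\Bigl(\frac Ns+\frac N{1-s}\Bigr),\qquad b=v=z=0 .
\]
Then $\norm{\dot w}\le C\eps^{21}$. Also $w$ vanishes at both ends because $a$ does, so our curve $\gamma$ joins $x$ to $y$.

Along it $W=ak$, whence $\omega(\dot\gamma)=a^2(\rho\dot k-V(k)\dot\rho)=0$. The only nonzero component of $\theta(\dot\gamma)$ is $\theta_0(\dot\gamma)=-4e^{120}$. Thus, for some $c_1>0$,
\[
2E_q^0(\gamma)\le2E_*-c_1\eps^{40}+C\eps^{42}+16q\eps^{240}.
\]
It remains to take $\eps=(c_1/(32q))^{1/200}$ and $q$ large.
\end{proof}

\begin{proposition}[Saving energy forces the dynamics]\label{prop:shadow}
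Fix $c>0$. There is $C$ such that, for all large $q$, every curve from $x$ to $y$ with $E_q^0(\gamma)\le E_*-cq^{-1/5}$ satisfies the estimates in Theorem~\ref{thm:flow}(ii).
\end{proposition}

\begin{proof}
We use the notation of Proposition~\ref{prop:apriori}. Its bounds on $\eps$ and on $E_*-E_q^0(\gamma)$ give
\begin{equation}\label{eq:scale}
C^{-1}q^{-1/200}\le\eps\le Cq^{-1/200}.
\end{equation}
Hence $\delta q^{-1/2}\le C\eps^{120}$. By \eqref{eq:v} and \eqref{eq:f}, we have $\norm{\dot v}\le C\eps^{40}$ and $\norm v\le C\eps^{60}$. Then \eqref{eq:interp} gives $\norm v_\infty\le C\eps^{50}$.

Let $\Omega(t)=\int_0^t\omega(\dot\gamma)$. By definition,
\[
\Omega_i(t)=v_i(t)-\int_0^t\theta_i(\dot\gamma)-\int_0^tb_i^2\dot s .
\]
Both integrals are $O(\eps^{120})$, by \eqref{eq:small} and \eqref{eq:f}. Therefore
\begin{equation}\label{eq:Omega}
\norm\Omega_\infty\le C\eps^{50}.
\end{equation}

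On $J$ we have $|e|\ge\eps/2$, so we may define the absolutely continuous functions
\[
k=W/a,\qquad \ell=\log\bigl(\rho/\rho(\tfrac14)\bigr),\qquad \phi=1/(a^2\rho).
\]
Identity \eqref{eq:omega} becomes
\begin{equation}\label{eq:ode}
\dot k=V(k)\dot\ell+\phi\,\dot\Omega\qquad\text{almost everywhere on }J.
\end{equation}
We estimate in turn the clock $\ell$, the error term and the boundary values.

\emph{The clock.} By \eqref{eq:e} and \eqref{eq:sup}, $\rho(\frac14)=(\frac12+O(\eps))\eps^2$ and $\rho(\frac12)=1+O(\eps)$, while $\rho\ge\eps^2/4$ on $J$. So $\ell\ge-1$ for large $q$, and by \eqref{eq:scale},
\begin{equation}\label{eq:time}
\ell(\tfrac12)=2\log(1/\eps)+O(1)=\tfrac1{100}\log q+O(1).
\end{equation}
Furthermore,
\[
|\dot\ell|\le\frac{2(|\dot e|+|\dot s|)}{\sqrt\rho}\le\frac{8}{\max(\eps/2,\ 4t-1-\delta)}+\frac4\eps\bigl(|\dot e|+|\dot s-4|\bigr).
\]
The last term has bounded integral, by \eqref{eq:small} and \eqref{eq:e}. Thus
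\begin{equation}\label{eq:var}
\int_J|\dot\ell|\,dt\le2\log(1/\eps)+C .
\end{equation}

\emph{The error term.} On $J$ we have $\phi\le C\eps^{-48}$ and $|\dot\phi|\le\phi\,(46|\dot e|/|e|+|\dot\ell|)$. So $\int_J|\dot\phi|\le C\eps^{-48}\log(1/\eps)$. Integrating by parts and using \eqref{eq:Omega},
\[
\Bigl|\int_{1/4}^t\phi\,\dot\Omega\Bigr|\le C\eps^2\log(1/\eps)\qquad(t\in J).
\]

\emph{The boundary values.} Recall that $k=(1-s)p+s\kappa+s(1-s)w/a$. By \eqref{eq:sup}, the last term is $O(\delta^2\eps^{-23})=O(\eps^{17})$ at both ends of $J$. Hence
\[
k(\tfrac14)=k_0+O(\eps^{17}),\qquad k(\tfrac12)=\kappa(\tfrac12)+O(\eps^{17}).
\]

The function $X\circ\ell$ solves \eqref{eq:ode} without the error term, and equals $k_0$ at $t=\frac14$. For as long as $|k|\le1$, Gr\"onwall's inequality together with \eqref{eq:V} and \eqref{eq:var} gives
\[
|k-X\circ\ell|\le C\eps^2\log(1/\eps)\exp\Bigl(\tfrac18\int_J|\dot\ell|\Bigr)\le C\eps^{7/4}\log(1/\eps).
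\]
For large $q$ the right side is at most $\eps<1/4$. Since $|X|\le5/8$, the function $k$ never reaches the unit sphere, and the estimate holds on all of $J$. Evaluating at $t=\frac12$ gives $\kappa(\frac12)=X(\ell(\frac12))+O(\eps)$. We conclude by \eqref{eq:scale} and \eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
A horizontal curve of energy at most $E_*$ satisfies the hypothesis of Proposition~\ref{prop:apriori} for every $q$. Hence $\eps=\delta=0$. Then \eqref{eq:meridian} holds, and $|\xi|=1$ forces $u$ to be a unit vector orthogonal to $\nn$. The coordinates $e,w,b,v$ vanish, and so does $z$ by horizontality. The curve is therefore some $\gamma^u$, proving (i).

Let $g$ be any extension. Choose a compact set $K$ containing the closed balls of radius $\sqrt{2E_*}$ about $x$ for both $g$ and $g^0$. It contains all penalised minimisers of both metrics. Split a tangent vector over $K$ as $U+Z$, with $U\in D$ and $Z$ orthogonal to $D$ for $g^0$. With the projections associated to $g$,
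\[
g_q(U+Z,U+Z)=|U|^2+2g(U,PZ)+|PZ|^2+q|P^\perp Z|^2 .
\]
On $K$, the norm $|P^\perp Z|$ is comparable to $|\theta(Z)|$, and $|PZ|\le C|P^\perp Z|$. Thus $|2g(U,PZ)|\le\frac q2|P^\perp Z|^2+\frac Cq|U|^2$. It follows that, for some $\Lambda\ge1$ and all large $q$,
\[
(1-\Lambda/q)\,g^0_{q/\Lambda}\le g_q\le(1+\Lambda/q)\,g^0_{\Lambda q}\qquad\text{on }K.
\]
For $\gamma\in\Min_q$, Proposition~\ref{prop:comp} now yields
\[
E^0_{q/\Lambda}(\gamma)\le\frac{1+\Lambda/q}{1-\Lambda/q}\,\min E^0_{\Lambda q}\le E_*-c'(q/\Lambda)^{-1/5}
\]
for some $c'>0$ and all large $q$, because $q^{-1}=o(q^{-1/5})$. Proposition~\ref{prop:shadow}, applied with the parameter $q/\Lambda$, proves (ii). The last assertion follows from (ii) and the mean value inequality.
\end{proof}

\begin{example}[Endless rotation]\label{ex:circle}
Take $n=3$, so that $\dim M=20$, and let
\[
V(X)=\tfrac1{32}X_3\,(-X_2,\ X_1,\ -X_3),\qquad k_0=(\tfrac14,0,\tfrac14).
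\]
Then \eqref{eq:V} holds, and the orbit is
\[
X(\tau)=\Bigl(\tfrac14\cos\psi,\ \tfrac14\sin\psi,\ \frac{32}{128+\tau}\Bigr),\qquad\psi=\log(1+\tau/128).
\]
It is trapped and $X'\to0$. For every extension and every choice of $\gamma_q\in\Min_q$, we obtain
\[
(\kappa_1+i\kappa_2)\bigl(\gamma_q(\tfrac12)\bigr)=\tfrac14\exp\bigl(i\log\log q-i\log12800\bigr)+o(1).
\]
So no choice of penalised minimisers converges, even pointwise and even along integer $q$.
\end{example}

\subsection{A universal example}\label{sec:universal}

The structure just constructed depends only on $V$, while the initial condition of the orbit is stored in the target $y$. We can therefore choose one vector field that has all the orbits we want.

\begin{theorem}[Universality]\label{thm:universal}
For every $m\ge1$ there are an integer $n$, a polynomial sub-Riemannian structure of step three on $M=S^{n+2}\times\R^{4n+3}$ admitting a polynomial extension, a point $x\in M$ and a map $\Pi:M\to\R^m$, linear in the coordinates, with the following property. For every continuous $F:[0,\infty)\to[0,1]^m$, there are $y\in M$ and an increasing homeomorphism $T:[1,\infty)\to[0,\infty)$ such that, for every extension $g$,
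\[
\sup_{\gamma\in\Min_q}\bigl|\Pi(\gamma(\tfrac12))-F(T(q))\bigr|\longrightarrow0\qquad\text{as }q\to\infty .
\]
The set $\Min_\infty$ is an $n$-sphere of analytic normal geodesics.
\end{theorem}

\begin{proof}
Taking $m$ copies of the system in (D) gives a polynomial vector field $Q$, independent of $F$, with a solution $Y(t)$, $t\ge0$, whose first $m$ components $U=(Y_1,\dots,Y_m)$ satisfy $U(t)-F(t)\to0$ and $|U_i|\le2$. We must make this system bounded, slow and quadratic.

Fix an integer $r\ge\max(1,\deg Q)$. Set $\beta=(1+|Y|^2)^{-1}$ and $Z=\beta Y$, and let $R(\beta,Z)=\beta^rQ(Z/\beta)$, which is a polynomial. Define a new time $\tau$ by
\[
\int_0^{t(\tau)}\beta^{-r}\,dt=\log(1+\tau).
\]
Since $\beta^{-r}$ is continuous and at least one, $\tau\mapsto t(\tau)$ is an increasing homeomorphism of $[0,\infty)$. Put $\sigma=(1+\tau)^{-1}$. With primes denoting $d/d\tau$, we have $Y'=\sigma R$, and hence
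\[
\sigma'=-\sigma^2,\quad \beta'=-2\sigma\beta\langle Z,R\rangle,\quad Z'=\sigma\bigl(\beta R-2\langle Z,R\rangle Z\bigr),\quad U'=\sigma(R_1,\dots,R_m).
\]
So $A=(\sigma,\beta,Z,U)$ solves a fixed polynomial system $A'=\mathcal P(A)$. Its components are bounded by $2$, and $A'\to0$.

Next we use the classical reduction to degree two (see \cite{Ke}). Let $B$ list all monomials in $A$ of degree at most $\deg\mathcal P$. The derivative of a monomial $A^\alpha$ is $\sum_i(\partial_iA^\alpha)\,\mathcal P_i(A)$, and both factors in each term are linear in $B$. Thus $B'=V_0(B)$ for a fixed quadratic field $V_0$. Also $B'\to0$, and $|B|\le R_0$ for a constant $R_0$ independent of $F$.

For a small fixed $c>0$, the field $V(X)=\frac c{2R_0}V_0(2R_0X)$ satisfies \eqref{eq:V}. It has the trapped orbit $X(\tau)=B(c\tau)/(2R_0)$, and $X'\to0$. Since $U$ occurs among the components of $B$, there is a fixed linear map $L$ with $LX(\tau)-F(t(c\tau))\to0$. The result follows from Lemma~\ref{lem:step} and Theorem~\ref{thm:flow}, with $k_0=X(0)$, $\Pi=L\circ\kappa$ and $T(q)=t(\frac c{100}\log q)$.
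\end{proof}

\begin{corollary}\label{cor:continua}
On the manifold of Theorem~\ref{thm:universal}, let $K\subset[0,1]^m$ be nonempty, compact and connected. There is a target $y$ such that, for every extension and every choice of $\gamma_q\in\Min_q$, the set of accumulation points of $\Pi(\gamma_q(\frac12))$ as $q\to\infty$ is exactly $K$. The same holds if $q$ ranges over the integers.
\end{corollary}

\begin{proof}
Fix a point of $K$. By compactness and connectedness, for each $j$ there is a finite sequence in $K$ which begins and ends at that point, is $1/j$-dense in $K$, and has steps of length at most $1/j$. Join consecutive points by segments and concatenate the resulting loops. This gives a continuous $F:[0,\infty)\to[0,1]^m$ with limit set $K$, to which we apply Theorem~\ref{thm:universal}. Restricting to integers loses no accumulation points, since $X(\frac1{100}\log q)-X(\frac1{100}\log\lfloor q\rfloor)\to0$ for the orbit $X$ used in its proof.
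\end{proof}

\subsection{Invariant structures}

The examples of this section are not homogeneous. Brackets of length two span the tangent space where all the $b_i$ are nonzero, but do not span it at $x$. We do not know whether convergence can fail for an invariant metric and bundle on a Lie group. In particular, the results above do not decide it for all target gates of the two-local problem on four or more qubits. By Theorem~\ref{thm:conv}, a counterexample would need a target near which the squared Carnot--Carath\'eodory distance is not Lipschitz in charts.

\begin{thebibliography}{99}

\bibitem{ABB} A. Agrachev, D. Barilari and U. Boscain, \emph{A Comprehensive Introduction to Sub-Riemannian Geometry}, Cambridge University Press, 2019.

\bibitem{ABCK} A. Agrachev, B. Bonnard, M. Chyba and I. Kupka, Sub-Riemannian sphere in Martinet flat case, \emph{ESAIM Control Optim. Calc. Var.} 2 (1997), 377--448.

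\bibitem{AG} A. Agrachev and J.-P. Gauthier, On the subanalyticity of Carnot--Caratheodory distances, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18 (2001), 359--382.

\bibitem{AL} A. Agrachev and P. Lee, Optimal transportation under nonholonomic constraints, \emph{Trans. Amer. Math. Soc.} 361 (2009), 6019--6047; arXiv:0710.0408.

\bibitem{BP} O. Bournez and A. Pouly, A universal ordinary differential equation, \emph{Log. Methods Comput. Sci.} 16 (2020); arXiv:1702.08328.

\bibitem{CH} J.-R. Chazottes and M. Hochman, On the zero-temperature limit of Gibbs states, \emph{Comm. Math. Phys.} 297 (2010), 265--281.

\bibitem{CJM} Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti and A. Socionovo, Not all sub-Riemannian minimizing geodesics are smooth, arXiv:2501.18920, 2025.

\bibitem{DN} M. R. Dowling and M. A. Nielsen, The geometry of quantum computation, \emph{Quantum Inf. Comput.} 8 (2008), 861--899.

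\bibitem{vdD} L. van den Dries, A generalization of the Tarski--Seidenberg theorem, and some nondefinability results, \emph{Bull. Amer. Math. Soc.} 15 (1986), 189--193.

\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996), 497--540.

\bibitem{GGK} J. C. Gilbert, C. C. Gonzaga and E. Karas, Examples of ill-behaved central paths in convex optimization, \emph{Math. Program.} 103 (2005), 63--94.

\bibitem{Gw} M. Gwozdz, Entropic optimal transport need not select a zero-temperature limit, arXiv:2607.16881, 2026.

\bibitem{HKR} M. Halick\'a, E. de Klerk and C. Roos, On the convergence of the central path in semidefinite optimization, \emph{SIAM J. Optim.} 12 (2002), 1090--1099.

\bibitem{Ke} E. H. Kerner, Universal formats for nonlinear ordinary differential systems, \emph{J. Math. Phys.} 22 (1981), 1366--1371.

\bibitem{LWAM} R. Lawrence, A. Wodecki, J. Aspman and J. Mare\v{c}ek, Penalised and constrained geodesics in geometric control theory, arXiv preprint, 2026.

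\bibitem{LS} W. Liu and H. J. Sussmann, Shortest paths for sub-Riemannian metrics on rank-two distributions, \emph{Mem. Amer. Math. Soc.} 118 (1995), no. 564.

\bibitem{Mo} R. Montgomery, Abnormal minimizers, \emph{SIAM J. Control Optim.} 32 (1994), 1605--1620.

\end{thebibliography}

\end{document}
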